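# On the critical order of time-varying drift in the stabilization of nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-affine systems with an unknown time-varying drift of size $O(\|x\|^p)$ are studied. The control vector fields are smooth, and their Lie brackets of length at most $r$ span the state space at the origin. The critical order of such a system is the infimum of those $p\ge1$ for which a bounded, possibly discontinuous, sampled feedback ensures local asymptotic stability against all drifts with a given bound. It is proved that, as the dimension and the vector fields vary, the critical orders fill exactly the set $\{1\}\cup[2,r-1]$ if $r\ge3$. For linearly independent vector fields and $r\ge4$, they fill exactly $\{1,2\}\cup[3,r-1]$. Each value $\nu$ is attained by an explicit polynomial system, for which local practical stabilization with accuracy $\rho$ and linear overshoot costs a control amplitude of order $\rho^{-\nu}$. In particular, the critical order can be irrational, and it is not determined by the ranks of Lie brackets at the origin. For $r=3$ it equals 1 or 2, and a criterion separating these cases is given.

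## 1 Introduction

This paper concerns the largest drift that a bounded feedback can reject in a nonholonomic system. Driftless systems can be stabilized by oscillating controls with sampling [14], and this approach now covers any degree of nonholonomy [6, 8]. Robustness to errors in the control vector fields was studied in [10], and practical stabilization by transverse functions in [11].

Grushkovskaya and Zuyev [7] treated an unknown time-varying drift $g(t,x)$ for systems whose degree of nonholonomy is at most three. Their controls give practical stability if $g$ is bounded, and exponential convergence if $g$ is Lipschitz and $\|g(t,x)\|\le M\|x\|^3$. Two questions remain. How far can the exponent 3 be lowered before stabilization becomes impossible? How large must the controls be for a prescribed accuracy?

The closest lower bounds that we know concern motion planning with a known drift. Jean and Prandi [9] expressed its complexity through bracket lengths. Motta and Prandi [12] found exact asymptotics for generic distributions of corank one, including a logarithmic factor at Martinet points. Such results suggest that the best exponent should be an integer given by a rank condition.

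We show that this is false, and we find all values that the best exponent can take. In the class considered in [7], with smooth vector fields, it is 1 or 2. Once brackets of length four are allowed, every real number in $[2,3]$ occurs for polynomial systems. This contrasts with Łojasiewicz exponents of polynomials, which are rational [2]. The answer, a continuum preceded by a gap, resembles the closure of the isoperimetric spectrum of groups [3], although the proofs are unrelated.

All our results are local. Unlike [7], we allow feedbacks that are discontinuous in the state, and we do not claim an exponential rate. The negative results apply, in particular, to continuous feedbacks and to exponential stabilization.

The problem and the results are stated in Section 2 and proved in Section 3. Section 4 treats examples, including the two vehicles from [7].

## 2 Main results

### 2.1 Problem statement

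We study the system

$$\dot x=g(t,x)+f_u(x),\qquad f_u=\sum_{i=1}^m u_if_i,\qquad x\in D\subset\mathbb R^n, \tag{1}$$

where $D$ is a neighborhood of the origin and $f_i\in C^\infty(D;\mathbb R^n)$. The drift is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. The controller knows only a bound on it: either $\|g\|\le M$, or

$$\|g(t,x)\|\le M\|x\|^p,\qquad p\ge1. \tag{2}$$

**Assumption 1 (Rank condition).** The fields $f_i$ and their iterated Lie brackets of length at most $r$ span $\mathbb R^n$ at $x=0$.

Some statements also use the following condition, which is not imposed in [7].

**Assumption 2 (Independent inputs).** The vectors $f_1(0),\dots,f_m(0)$ are linearly independent.

### 2.2 Notations and definitions

Norms are Euclidean, and $B_R$ is the closed ball of radius $R$ centered at the origin. We write $L_Xw$ for the derivative of $w$ along a field $X$, $[X,Y]=L_XY-L_YX$ for the Lie bracket, and $\exp(X)$ for the time-one flow.

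A *feedback* of period $\varepsilon$ is a bounded map $h(t,x)$ that is measurable and $\varepsilon$-periodic in $t$. Its *amplitude* is $\sup\|h\|$. As in [4, 7, 14], a *$\pi_\varepsilon$-solution* is a solution of (1) with $u=h(t,x(j\varepsilon))$ for $t\in[j\varepsilon,(j+1)\varepsilon)$.

**Definition 1.** A number $p\ge1$ is *admissible* if, for every $M>0$, there is a feedback with the following property. For each $\Delta>0$ there is a $\delta>0$ such that, for all drifts satisfying (2), all $\pi_\varepsilon$-solutions starting in $B_\delta$ stay in $B_\Delta$ and tend to zero. The *critical order* $p^*$ is the infimum of the admissible numbers.

For practical stabilization, let $U_{\delta,K}(M,\rho)$ be the infimum of the amplitudes of feedbacks, of any period, that ensure

$$\|x(t)\|\le K\|x(0)\|+\rho\ \text{ for all }t\ge0,\qquad \|x(t)\|\le\rho\ \text{ for all large }t, \tag{3}$$

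whenever $x(0)\in B_\delta$ and $\|g\|\le M$.

**Definition 2.** System (1) has *exact order* $\nu$ if:

1. the set of admissible numbers is $[\nu,\infty)$;
2. for all sufficiently large $K$ and small $\delta$, there are $c_1,c_2,\rho_0>0$ such that
$$c_1M\rho^{-\nu}\le U_{\delta,K}(M,\rho)\le c_2M\rho^{-\nu}\qquad\text{for all }M>0,\ \rho\in(0,\rho_0).$$

For a finite family $F=(F_i)$ of smooth fields, put $F_v=\sum v_iF_i$ and

$$\mathcal A_F=\{DF_v(0):F_v(0)=0\}.$$

Let $G_F$ be the group generated by the matrices $e^A$, $A\in\mathcal A_F$. Let $V_F$ be the smallest $\mathcal A_F$-invariant subspace containing all $F_i(0)$ and $[F_i,F_j](0)$.

**Definition 3.** The family $F$ is *contracting* if $\inf_{\Gamma\in G_F}\operatorname{dist}(\Gamma x,V_F)=0$ for every $x\in\mathbb R^n$.

If all the fields vanish at the origin, this is a controllability property of the bilinear approximation, whose role in stabilization was studied by Grüne [5]. We apply Definition 3 to $f=(f_i)$ and to the family $f'$ consisting of all $f_i$ and $[f_i,f_j]$.

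### 2.3 Control vector fields

Fix $\lambda\in(0,1)$. Let $y=(z,q,\eta)\in\mathbb R^{10}$, where $z\in\mathbb R$, $q=(a_+,a_-,b_+,b_-)$, and $\eta=(\eta_0,\dots,\eta_4)$. Put

$$\Lambda=\operatorname{diag}(1,-1,\lambda,-\lambda),\qquad \hat\Lambda=\operatorname{diag}(0,\Lambda),\qquad \sigma(y)=(z^2,q)\in\mathbb R^5,$$

$$X_1=(0,\Lambda q,\hat\Lambda\eta),\qquad X_2=(0,0,\sigma(y)),\qquad X_3=(0,0,\eta).$$

With $Q_1(\eta)=2\eta_1\eta_2-\eta_0^2$ and $Q_2(\eta)=2\eta_3\eta_4-\eta_0^2$, define six quadratic forms:

$$(\phi_1,\dots,\phi_6)=\big(2zb_+,\ 2zb_-,\ 2a_+a_-,\ b_+^2+b_-^2,\ Q_1(\eta),\ Q_2(\eta)\big). \tag{4}$$

Let $X_4,\dots,X_{63}$ be the fields $\phi_j(y)e_l$, where $e_1,\dots,e_{10}$ is the standard basis. The core of our examples is the system

$$\dot y=X_v(y)=\sum_{i=1}^{63}v_iX_i(y). \tag{5}$$

Each form $\phi_j$ allows motion in any direction at speed $|\phi_j|$, so the controller has to make one of them exceed the drift. At a scale $|z|\approx R$, the hardest states are those where all four entries of $q$ have size $R^2$. While the saddle $X_1$ takes $a_+$ from $R^2$ to $R$, it takes $b_+$ to $R^{2-\lambda}$. The resulting speed $|\phi_1|$ has order $R^{3-\lambda}$.

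We extend (5) in two ways to satisfy the rank condition. The first extension, which we label by $k=0$, is

$$\dot\xi=u_0,\qquad \dot y=X_v(y)+\xi^3v',\qquad \xi\in\mathbb R, \tag{6}$$

with inputs $u_0\in\mathbb R$, $v\in\mathbb R^{63}$, $v'\in\mathbb R^{10}$. The second, for an integer $k\ge1$, is

$$\dot\xi=u,\qquad \dot y=\sum_{i=1}^{63}\omega_i(\xi)[u]\,X_i(y)+\sum_{l=1}^{10}\omega'_l(\xi)[u]\,e_l,\qquad \xi,u\in\mathbb R^m. \tag{7}$$

Here $\omega_i$ and $\omega'_l$ are one-forms whose coefficients are homogeneous polynomials over $\mathbb Z$ of degrees $k$ and $k+3$, respectively. We require each of the families $(d\omega_i)$ and $(d\omega'_l)$ to be linearly independent. Two choices will be used:

- for $m=12$ and any $k\ge1$, take 63 of the 66 forms $\xi_a^k\,d\xi_b$ and ten of the forms $\xi_a^{k+3}d\xi_b$, where $a<b$;
- for $m=2$ and $k\ge63$, take $\omega_i=\xi_1^i\xi_2^{k-i}d\xi_2$ and $\omega'_l=\xi_1^l\xi_2^{k+3-l}d\xi_2$.

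In both (6) and (7), the state is $x=(\xi,y)$, and a drift is added to all equations as in (1).

### 2.4 Stabilization of system (1)

Our main theorem lists all critical orders.

**Theorem 1.** *Let $n$, $m$, and the smooth fields $f_i$ vary.*

*(a) For each $r\ge3$, the set of critical orders of the systems satisfying Assumption 1 is $\{1\}\cup[2,r-1]$.*

*(b) For each $r\ge4$, the set of critical orders of the systems satisfying Assumptions 1 and 2 is $\{1,2\}\cup[3,r-1]$.*

*Each of these values is the exact order of a polynomial system of the corresponding class with $n\le22$. Each value $\nu\ge65$ is also attained in this way with two independent inputs and $n\le12$.*

The gaps come from the following dichotomies.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $f$ is contracting, then $p^*=1$. Otherwise, $p^*\ge2$.*

*(b) Let Assumption 2 hold as well. If $f'$ is contracting, then $p^*\le2$. Otherwise, $p^*\ge3$.*

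The intervals are filled by the systems of Section 2.3.

**Theorem 3.** *Let $\lambda\in(0,1)$. System (6), where $k=0$, and system (7), where $k\ge1$, satisfy Assumption 1 with $r=k+4$ and have exact order $k+3-\lambda$. System (7) also satisfies Assumption 2.*

The first corollary answers both questions of the Introduction under the rank condition of [7]. The second shows that no formula in terms of ranks at the origin answers them in general.

**Corollary 1.** *Let Assumption 1 hold with $r=3$, and suppose that the vectors $f_i(0)$ do not span $\mathbb R^n$. Then (1) has exact order 1 if $f$ is contracting, and exact order 2 otherwise.*

**Corollary 2.** *Consider system (6), or a fixed system (7), with two distinct transcendental values of $\lambda\in(0,1)$. Every finite list of iterated Lie brackets has the same rank for both values at every point with rational coordinates. Nevertheless, the critical orders differ.*

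## 3 Proofs of the main results

### 3.1 Auxiliary results

Since the problem is local, we cut off the fields outside a neighborhood of the origin and regard them as compactly supported on $\mathbb R^n$. A *$\mu$-trajectory* of a control $u(t)$ is an absolutely continuous curve with $\|\dot x-f_{u(t)}(x)\|\le\mu$ almost everywhere.

Two elementary facts are used repeatedly. A driftless trajectory with $\int\|u\|\,dt\le C$ can be reparametrized on $[0,1]$ so that $\|u\|\le C$. For such a control, Grönwall's inequality keeps every $\mu$-trajectory within $O(\mu)$ of the driftless one, with a constant depending only on $f$ and $C$.

A *period* will mean an interval $[j,j+1]$. At each integer time, a *strategy* uses the states sampled so far either to stop or to choose the control for the next period. For $\nu\ge1$, we introduce two properties.

**$(\mathrm C_\nu)$** There are $C\ge1$ and $c,R_0>0$ such that each $R\in(0,R_0]$ admits a strategy with $\|u\|\le C$ and an integer $N$ with this property: all resulting $cR^\nu$-trajectories from $B_R$ stay in $B_{CR}$ and are stopped in $B_{R/2}$ by time $N$.

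**$(\mathrm T_\nu)$** There are $L,\delta_0>0$, $\kappa\in(0,1)$, smooth fields $\tilde f_i$, and sets $Z_R\subset B_{\delta_0}$, defined for all small $R>0$, such that:

- $Z_R$ meets $B_R$ but does not meet $B_{\kappa R}$;
- trajectories of $\dot x=\tilde f_{u(t)}(x)$ with bounded $u$ that start in $Z_R$ remain there as long as they remain in $B_{\delta_0}$;
- $\|\tilde f_u(x)-f_u(x)\|\le L\|u\|\|x\|^\nu$ on $Z_R$.

By the next two lemmas, these properties together imply exact order $\nu$.

**Lemma 1.** *Under $(\mathrm C_\nu)$, every $p\ge\nu$ is admissible, and the upper bound in Definition 2 holds.*

*Proof.* We remove the memory of the strategies by the standard backward recursion for minimax reachability [1]. Assume $c\le1/2$ and $2CR_0\le1$. Put $R_j=2^{-j}R_0$, $\mu_j=cR_j^\nu$, and $\mathcal W_j^0=B_{R_{j+1}}$. Obtain $\mathcal W_j^{l+1}$ from $\mathcal W_j^l$ by adding every $x$ for which there is a control on $[0,1]$, with $\|u\|\le C$, whose $\mu_j$-trajectories from $x$ all stay in $B_{CR_j}$ and end in $\mathcal W_j^l$.

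Suppose that the strategy for $R_j$ stops by time $N$. Backward induction shows that each state it can produce at time $i$ belongs to $\mathcal W_j^{N-i}$. Therefore

$$B_{R_j}\subset\mathcal W_j:=\bigcup_l\mathcal W_j^l\subset B_{CR_j}.$$

For a nonzero $x\in\bigcup_j\mathcal W_j$, take the largest $j$ with $x\in\mathcal W_j$, and then the least $l$ with $x\in\mathcal W_j^l$. Maximality gives $\|x\|>R_{j+1}$, so $l\ge1$. Let $h(\cdot,x)$ be a control that puts $x$ in $\mathcal W_j^l$, extended periodically. Set $h=0$ at all other points.

Let $\|g\|\le M_0\|x\|^p$ with $M_0=c(2C)^{-\nu}$. Then $\|g\|\le\mu_j$ on $B_{2CR_j}$. Hence, after a sample with indices $(j,l)$, the $\pi_1$-solution stays in $B_{CR_j}$ for one period. The next sample is zero, or has a larger $j$, or has the same $j$ and a smaller $l$. After a zero sample the solution remains zero. Consequently, $x(t)\to0$ and $\|x(t)\|\le2C\|x(0)\|$ for $x(0)\in B_{R_0}$. For arbitrary $M$, rescale time: use $\varepsilon^{-1}h(t/\varepsilon,x)$ with $\varepsilon\le M_0/M$.

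For practical stabilization, let $\rho<CR_0$, and let $J$ be the least index with $CR_J\le\rho$. Repeat the construction with $j\le J$ only. Now $l=0$ can occur, but only for $j=J$, and in that case we set $h=0$. If $\|g\|\le\mu_J$, the solution then stays in $B_{R_J}\subset\mathcal W_J$ during the period, because $\mu_J\le R_{J+1}$. Since $\mu_J\le\mu_j$ for $j\le J$, the preceding argument yields (3) with $K=2C$. Rescaling with $\varepsilon=\mu_J/M$ gives amplitude at most $CM/\mu_J$, and $R_J>\rho/(2C)$. ∎

**Lemma 2.** *Under $(\mathrm T_\nu)$, no $p\in[1,\nu)$ is admissible, and the lower bound in Definition 2 holds for all $K,\delta>0$.*

*Proof.* Take a feedback of amplitude $U$, and let $R<\Delta<\delta_0$. Let $x(t)$ be the $\pi_\varepsilon$-solution of $\dot x=\tilde f_u(x)$ from a point of $Z_R\cap B_R$, continued until $\|x\|=\Delta$. It either reaches this sphere or stays outside $B_{\kappa R}$ forever. Along it, $d(t)=\tilde f_{u(t)}(x(t))-f_{u(t)}(x(t))$ satisfies $\|d(t)\|\le LU\|x(t)\|^\nu$.

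If $p<\nu$, choose $\Delta$ with $LU\Delta^{\nu-p}\le M$ and put

$$g(t,x)=\gamma(t)\|x\|^p,\qquad \gamma(t)=d(t)/\|x(t)\|^p,$$

where $\gamma=0$ after the exit time. This drift satisfies (2), and $x(t)$ is the corresponding $\pi_\varepsilon$-solution of (1) until that time. As $R$ is arbitrarily small, $p$ is not admissible.

For the second assertion, take $R=\rho/\kappa$ and $\Delta=(K+2)R$ with small $\rho$. If $LU\Delta^\nu\le M$, the drift $g=d(t)$, extended by zero, is bounded by $M$ and violates (3). Thus (3) requires $U>M/(L\Delta^\nu)$. ∎

**Lemma 3.** *Assumption 1 with $r\ge2$ implies $(\mathrm C_{r-1})$.*

*Proof.* We use the Hölder estimate for the control distance [13]. Under Assumption 1, there is a $C_0$ such that any two points $x,x'$ near the origin are joined by a driftless trajectory with $\int\|u\|\,dt\le C_0\|x-x'\|^{1/r}$.

For $x\in B_R\setminus B_{R/2}$, take the segment of length $R^{r-1}/4$ from $x$ towards the origin, and divide it into $\lceil1/R\rceil$ equal parts. The endpoints of each part can be joined at cost at most $C_0R$. The whole trajectory has cost at most $2C_0$ and remains $O(R)$. Traverse it in one period. For small $c$, every $cR^{r-1}$-trajectory of this control reduces $\|x\|$ by at least $R^{r-1}/8$. Repeat until a sample lies in $B_{R/2}$. ∎

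**Lemma 4.** *Let $P$ be the orthogonal projection onto a subspace $W$, and let $\bar{\mathcal A}$ be a linear space of operators on $W$. Suppose that the group generated by their exponentials has an orbit whose closure $\mathcal O$ does not contain zero. Let $w$ be a smooth $W$-valued map with $w(0)=0$, $Dw(0)=P$, and*

$$L_{f_i}w=\bar A_i(x)w+\beta_i(x),\qquad \beta_i(x)=O(\|x\|^\nu),$$

*where the $\bar A_i$ are smooth with values in $\bar{\mathcal A}$. Then $(\mathrm T_\nu)$ holds.*

*Proof.* Let $J(x)$ be a smooth right inverse of $Dw(x)$ near zero, and put $\tilde f_i=f_i-J\beta_i$. Along trajectories of these fields, $\dot w=\bar A(t)w$ with a bounded measurable $\bar A(t)\in\bar{\mathcal A}$. Approximating $\bar A(t)$ by step functions shows that each set $R\mathcal O$ is invariant.

Rescale $\mathcal O$ so that it contains a vector of norm $1/2$, and put $Z_R=\{x\in B_{\delta_0}:w(x)\in R\mathcal O\}$. The inverse function theorem for $w|_W$ shows that $Z_R$ meets $B_R$ for small $R$. Since $\|w(x)\|\le2\|x\|$ for small $\delta_0$, we may take $\kappa=\operatorname{dist}(0,\mathcal O)/4$. ∎

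### 3.2 Proof of Theorem 2 and Corollary 1

We establish $(\mathrm C_1)$ or $(\mathrm T_2)$ in case (a), and $(\mathrm C_2)$ or $(\mathrm T_3)$ in case (b).

**Step 1: contracting families.** Let $F$ be contracting. We claim that there is a $C$ such that, for small $R$, each point of $B_R$ is steered into $B_{R/4}$ by the system $\dot x=F_v(x)$ in unit time, within $B_{CR}$ and with $\|v\|\le C$.

Put $\theta=x/R$. Call an affine map $\Phi$ *realizable* if there are uniformly bounded controls $v^R$ on $[0,1]$ for which, as $R\to0$, the curve $\theta(t)$ stays bounded and $\theta(1)\to\Phi(\theta(0))$. Both conditions are required uniformly for bounded $\theta(0)$. Compositions of realizable maps are realizable, and so are the following maps.

- The translation by $F_v(0)$ is realized by the control $Rv$.
- The map $e^{DF_v(0)}$, where $F_v(0)=0$, is realized by the control $v$.
- The translation by $s[F_i,F_j](0)$ is realized by $\lfloor1/R\rfloor$ commutators of the time-$R$ flows of $sF_i$ and $F_j$. Each has cost and excursion $O(R)$ and displacement $sR^2[F_i,F_j](x)+O(R^3)$.

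The vectors whose multiples all define realizable translations form a subspace. Conjugation shows that it is invariant under $e^{tA}$, and hence under $A$, for $A\in\mathcal A_F$. It therefore contains $V_F$. By Definition 3, each $\theta\in B_1$ has a realizable $\Phi$ with $\|\Phi(\theta)\|<1/8$. By compactness, finitely many such maps suffice for all of $B_1$, and the claim follows.

For $F=f$, the claim and Grönwall's inequality give $(\mathrm C_1)$.

**Step 2: if $f'$ is contracting, then $(\mathrm C_2)$ holds.** Let $\bar x(t)$ and $v(t)$ be the trajectory and control from Step 1 for $F=f'$. Put $\tau=1/N$, and let $\bar v$ be the mean of $v$ on $[l\tau,(l+1)\tau]$.

During the $l$-th period, follow each $\bar v_if_i$ for time $\tau$. For each pair $(i,j)$, also perform $N$ commutators of the time-$\tau$ flows of $\bar v_{ij}f_i$ and $f_j$. The total cost is bounded independently of $N$, so these motions fit into the period with bounded amplitude. Their excursion is $O(\tau)$, and their displacement is $\tau F_{\bar v}(x)+O(\tau^2)$.

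The increment of $\bar x$ on $[l\tau,(l+1)\tau]$ has the same expansion. Thus, for a $\mu$-trajectory, the errors $E_l=\|x(l)-\bar x(l\tau)\|$ satisfy

$$E_0=0,\qquad E_{l+1}\le(1+C_1\tau)E_l+C_1(\tau^2+\mu).$$

It follows that $E_l\le C_2(\tau+\mu/\tau)$ for $l\le N$. Taking $N=\lceil16C_2/R\rceil$ and $\mu=\tau^2$ gives $E_l\le R/8$, which proves $(\mathrm C_2)$.

**Step 3: families that are not contracting.** Suppose that $F$ is not contracting. Let $P$ be the orthogonal projection onto $W=V_F^\perp$. Each $A\in\mathcal A_F$ induces an operator $\bar A$ on $W$ with $PA=\bar AP$. The space $\bar{\mathcal A}$ of these operators satisfies the orbit hypothesis of Lemma 4.

Let $\mathcal N=\{v:F_v(0)=0\}$. For $v\in\mathcal N^\perp$, define

$$H(F_v(0),x)=P\,DF_v(0)x.$$

This is a bilinear map on $\operatorname{span}\{F_i(0)\}\times\mathbb R^n$. It is symmetric when both arguments lie in the span, because $P[F_i,F_j](0)=0$. Extend it to a symmetric bilinear map on $\mathbb R^n\times\mathbb R^n$, and set $w(x)=Px-\frac12H(x,x)$. Then

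$$L_{F_v}w=PF_v(x)-H(x,F_v(x)).$$

This is $O(\|x\|^2)$ for $v\in\mathcal N^\perp$, and it equals $P\,DF_v(0)x+O(\|x\|^2)$ for $v\in\mathcal N$. Hence each member $X$ of $F$ has a constant $\bar A_X\in\bar{\mathcal A}$ such that

$$L_Xw=\bar A_Xw+O(\|x\|^2). \tag{8}$$

For $F=f$, Lemma 4 gives $(\mathrm T_2)$.

**Step 4: one more order under Assumption 2.** Suppose that $f'$ is not contracting, and take $w$ from Step 3 with $F=f'$. By Assumption 2, the formula $x=\exp(f_\xi)(\zeta)$ defines local coordinates $(\xi,\zeta)$, where $\xi\in\mathbb R^m$ and $\zeta\perp\operatorname{span}\{f_i(0)\}$. In these coordinates,

$$\mathcal E:=\sum_i\xi_if_i=\sum_i\xi_i\frac{\partial}{\partial\xi_i},\qquad (L_{f_j}\xi_i)(0)=\delta_{ij}.$$

Put $\tilde w(x)=w(\zeta)$. Integrating (8) along $s\mapsto\exp(sf_\xi)(\zeta)$ gives

$$\tilde w=w-\sum_i\xi_i\bar A_{f_i}w+O(\|x\|^3).$$

The remainder is smooth, so its derivative is $O(\|x\|^2)$. Thus $D\tilde w(0)=P$, and $\tilde w$ satisfies (8) with the operators

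$$\tilde A_X=\bar A_X-\sum_i(L_X\xi_i)(0)\bar A_{f_i}\in\bar{\mathcal A}.$$

In particular, $\tilde A_{f_j}=0$, so $\chi_j:=L_{f_j}\tilde w=O(\|x\|^2)$.

Since $\tilde w$ does not depend on $\xi$, we have $\sum_i\xi_i\chi_i=0$. Differentiate this identity along $f_j$ and use $L_{f_j}L_{f_i}=L_{f_i}L_{f_j}-L_{[f_i,f_j]}$. The result is

$$\chi_j+L_{\mathcal E}\chi_j=\sum_i\xi_i\tilde A_{[f_i,f_j]}\tilde w+O(\|x\|^3).$$

The operator on the left multiplies a monomial of degree $l$ in $\xi$ by $1+l$, and the sum on the right is linear in $\xi$. Comparing Taylor coefficients, we obtain

$$L_{f_j}\tilde w=\frac12\sum_i\xi_i\tilde A_{[f_i,f_j]}\tilde w+O(\|x\|^3).$$

Lemma 4 gives $(\mathrm T_3)$. Theorem 2 now follows from Lemmas 1 and 2.

In Corollary 1, property $(\mathrm T_1)$ follows from Lemma 4 with $W=\operatorname{span}\{f_i(0)\}^\perp$, $w=Px$, and $\bar{\mathcal A}=\{0\}$. Property $(\mathrm C_2)$ follows from Lemma 3. Steps 1 and 3 supply $(\mathrm C_1)$ in the contracting case and $(\mathrm T_2)$ otherwise. ∎

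### 3.3 Proof of Theorem 3

**Step 1: the rank condition.** In (6), three brackets with $\partial/\partial\xi$ turn $\xi^3e_l$ into $6e_l$. Thus Assumption 1 holds with $r=4$.

In (7), $f_a(0)=\partial/\partial\xi_a$, so Assumption 2 holds. First omit the terms containing the $X_i$. The brackets of length $k+4$ then include all partial derivatives of order $k+2$ of the coefficients of the vector-valued form $(d\omega'_1,\dots,d\omega'_{10})$. These constant vectors span the $y$-space, since the $d\omega'_l$ are independent.

Now give $\xi$ weight 1 and $y$ weight $k+4$. The retained fields have weighted degree $-1$. The omitted terms have degree at least $k$, because $X_i(0)=0$. Their contributions to brackets of length $k+4$ have only $y$-components and have degree greater than $-k-4$. They therefore vanish at the origin, and Assumption 1 follows.

**Step 2: the lower bound.** Consider the closed surface

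$$S_R=\Big\{y:\ z=\frac R2,\quad q=\frac{z^2}{\sqrt2}\big(e^s,e^{-s},e^{\lambda s},e^{-\lambda s}\big),\ s\in\mathbb R,\quad \eta\in\mathbb R\sigma(y)\Big\}.$$

The flow of $X_1$ shifts $s$ and multiplies both $\sigma$ and $\eta$ by $e^{t\hat\Lambda}$. The fields $X_2$ and $X_3$ move $\eta$ along $\mathbb R\sigma$. Hence all three fields are tangent to $S_R$. On this surface,

$$Q_1(\eta)=Q_2(\eta)=0,\qquad 2a_+a_-=z^4,\qquad 0<b_\pm=(z^2/\sqrt2)^{1-\lambda}a_\pm^\lambda\le\|y\|^{2-\lambda}.$$

So $|\phi_j(y)|\le2\|y\|^{3-\lambda}$ on $S_R\cap B_1$ for all $j$.

Define $\tilde f$ by keeping the $\xi$-equation in (6) or (7) and retaining only the terms with $X_1,X_2,X_3$ in the $y$-equation. Put $Z_R=\{x\in B_1:y\in S_R\}$. For small $R$, this set meets $B_R$ and misses $B_{R/3}$. The deleted fields are $O(\|x\|^{k+3-\lambda})$ on it, uniformly in $R$. This proves $(\mathrm T_{k+3-\lambda})$.

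In Steps 3 and 4 we prove $(\mathrm C_{3-\lambda})$ for the core system (5), using controls that are constant on each period. Put

$$\mu=10^{-5}R^{3-\lambda},\qquad \ell=\ln(1/R),$$

and note that $\mu\ell=o(R^2)$. Asymptotic estimates refer to $R\to0$ with $\lambda$ fixed. They are uniform over the initial states and the $\mu$-trajectories.

**Step 3: one large form suffices.** Call a state *free* if $|\phi_j|\ge5\mu$ for some $j$. We show that a free state of size $O(R)$ can be forced into $B_{R/2}$ while the trajectory remains $O(R)$.

Choose $\phi=\pm\phi_j$ with $\phi(y(0))\ge5\mu$. The forms (4) have eigenvalues in $\{0,\pm1\}$. Thus $\phi=\|y'\|^2-\|y''\|^2$, where $y'$ and $y''$ are the projections of $y$ onto two orthogonal subspaces. Put $\mathbf n=y'(0)/\|y'(0)\|$ and apply the field $\phi(y)\mathbf n$.

The functions $\psi_\pm=\langle y,\mathbf n\rangle\pm\|y''\|$ are initially positive. They satisfy $\psi_+\psi_-\le\phi$, with equality at $t=0$. As long as $\phi\ge4\mu$, we have almost everywhere

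$$\dot\psi_\pm\ge\phi-2\mu\ge\phi/2,\qquad \|\dot y\|\le2\phi\le4\dot\psi_-.$$

Hence $\psi_+\psi_-$ increases, and $\phi\ge5\mu$ persists. The inequality $\psi_-\ge R$ is reached within time $R/(2\mu)$, along a path of length at most $4R$. Until the next sample, $y$ moves by only $O(R^2)$. At that sample we have a state $y^1$ with

$$\phi(y^1)\ge R^2,\qquad \|y^1\|\le C_1R.$$

Next apply $-\phi(y)y^1/\|y^1\|$ for $\lceil4C_1^2/R\rceil$ periods. The driftless solution is

$$y(t)=\frac{y^1}{1+t\,\phi(y^1)/\|y^1\|},$$

and it ends in $B_{R/4}$. The field has Lipschitz constant $O(R)$ on $B_{2C_1R}$, and the duration is $O(1/R)$. Every $\mu$-trajectory thus deviates by $O(\mu/R)=o(R)$ and ends in $B_{R/2}$.

**Step 4: the strategy for the core system.** Let $y(0)\in B_R$. Whenever a sampled state is free, switch to Step 3. It remains to reach a free state or $B_{R/2}$ while keeping $y=O(R)$.

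Write $Y_\pm=\pm X_1-2X_3$. These fields act on $q$ as $\pm\Lambda$, and both contract $\eta$ at rate at least 1. By symmetry, assume that initially $|a_+|\ge|a_-|$.

Suppose first that $|z(0)|\le R/10$. If the initial state is not free, the bounds on $\phi_3$ and $\phi_4$ give $a_-,b_\pm=O(\sqrt\mu)=o(R)$. Three periods of $Y_-$ then yield

$$\|y\|\le R/10+2e^{-3}R+o(R)<R/2.$$

Now let $|z(0)|>R/10$. The motions below last $O(\ell)$ periods, and only the drift changes $z$. Therefore $R/11\le|z|\le2R$ throughout. At a sample that is not free, $b_\pm=O(\mu/R)=o(R)$, and this estimate persists during the next period.

Apply $Y_-$ until the first sample with $|a_+|\le\max\{|a_-|,R^2\}$. This takes $O(\ell)$ periods, since $|a_+(t)|\le Re^{-t}+\mu(1-e^{-t})$. At the preceding sample, if there is one, $R\ge|a_+|>\max\{|a_-|,R^2\}$. As $e^2<8$ and $\mu=o(R^2)$, the final sample satisfies $|a_-|\le8|a_+|$ and $|a_-|\le3R$. At this sample, define

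$$a=\max\{|a_+|,|a_-|,R^2\}\le3R,\qquad T=\lceil\ln(3R/a)\rceil.$$

Then $T=O(\ell)$, $3R\le e^Ta\le9R$, and

$$a=R^2\qquad\text{or}\qquad |a_+a_-|\ge a^2/8. \tag{9}$$

*Case 1: $\max|b_\pm|\ge a/200$.* For $T$ periods, apply whichever of $Y_\pm$ expands the larger of $|b_\pm|$. We have $|a_\pm|\le e^T(a+\mu)=O(R)$ during this motion. Unless a free sample occurs earlier, the expanded coordinate reaches the size

$$e^{\lambda T}\Big(\frac a{200}-\frac\mu\lambda\Big)\ge\frac{R^\lambda a^{1-\lambda}}{400}\ge\frac{R^{2-\lambda}}{400}.$$

Then $|\phi_1|$ or $|\phi_2|$ is at least $R^{3-\lambda}/2200>5\mu$, so the state is free.

*Case 2: $\max|b_\pm|<a/200$.* Let $\sigma^0$ be the current value of $\sigma(y)$, so that $\sigma^0=O(a)$. In the first alternative of (9),

$$|Q_2(\sigma^0)|=|2b_+b_--z^4|\ge(11^{-4}-2\cdot200^{-2})a^2.$$

In the second,

$$|Q_1(\sigma^0)-Q_2(\sigma^0)|=2|a_+a_--b_+b_-|\ge2(8^{-1}-200^{-2})a^2.$$

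In both alternatives, $\max_i|Q_i(\sigma^0)|\ge10^{-5}a^2$.

We now copy $\sigma^0$ into $\eta$ and magnify the copy. During these motions only the drift acts on $z$ and $q$, so $\sigma(y)=\sigma^0+o(R^2)$.

1. Apply $-X_3$ for $\lceil2\ell\rceil$ periods. This gives $\eta=O(R^3+\mu)=o(R^2)$.
2. Apply $X_2$ for one period. This gives $\eta=\sigma^0+o(a)$.
3. Apply $X_3$ for $T$ periods. This gives $\eta=e^T(\sigma^0+o(a))$.

The state remains $O(R)$. At the end, $\max_i|Q_i(\eta)|\ge10^{-5}R^2>5\mu$ for small $R$, so the state is free.

The duration of each stage is bounded in terms of $R$. This proves $(\mathrm C_{3-\lambda})$ for (5).

**Step 5: the extensions.** Applying this result with the radii $2R$, $R$, and $R/2$ gives a strategy $\mathcal S$ for (5). It takes $B_{2R}$ into $B_{R/4}$, keeps $y=O(R)$, and tolerates a drift of size $\mu_0=c_0R^{3-\lambda}$.

For (6), put $v'=0$ and $u_0=-\xi(j)$ on $[j,j+1]$. Use $v=0$ in the first period and $\mathcal S$ afterwards. Then $|\xi(j)|\le\mu_0$ for $j\ge1$, and $(\mathrm C_{3-\lambda})$ follows.

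For (7), consider piecewise smooth loops $\gamma$ in $\mathbb R^m$ based at zero. Their vectors $(\oint_\gamma\omega_i)_i$ span $\mathbb R^{63}$, since otherwise a nontrivial combination of the $\omega_i$ would be exact. Fix 63 loops that give a basis. By dilating, reversing, and concatenating them, we obtain for every $v$ a loop $\gamma_v$ with $\oint_{\gamma_v}\omega_i=v_i$. Its length is bounded for bounded $v$.

Put $N=\lceil1/R\rceil$ and $\tau=1/N$. Let $u^v$ trace the loop $\tau\gamma_v$ exactly $N$ times in one period, at constant speed. This control is bounded independently of $R$.

Consider its driftless trajectory from $\xi=0$, $y=O(R)$. Since $X_i(0)=0$, we have $\dot y=O(R^{k+1})$, so $y$ changes by $O(R^{k+2})$ during one loop. Freezing the arguments of the $X_i$ shows that the increment over the loop is

$$\tau^{k+1}X_v(y)+O(R^{2k+3})+O(R^{k+4}).$$

Because $k\ge1$, one loop agrees with $\exp(\tau^{k+1}X_v)$ up to $O(R^{k+4})$. Hence the $N$ loops agree with $\exp(\tau^kX_v)$ up to $O(R^{k+3})$.

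Now allow a drift of size $\mu_1=cR^{k+3-\lambda}$. Use $u=-\xi(0)$ in the first period and $u=u^v-\xi(j)$ on $[j,j+1]$ for $j\ge1$. Then $y(1)\in B_{2R}$, and $\|\xi(j)\|\le\mu_1$ for $j\ge1$. Since $R^{k+3}=o(\mu_1)$, Grönwall's inequality gives, for small $R$ and $y(j)=O(R)$,

$$y(j+1)=\exp(\tau^kX_v)(y(j))+d_j,\qquad \|d_j\|\le C_2\mu_1,$$

with $C_2$ independent of $c$. The curve

$$s\mapsto\exp(sX_v)(y(j))+s\tau^{-k}d_j,\qquad 0\le s\le\tau^k,$$

joins $y(j)$ to $y(j+1)$. It is an $O(\mu_1R^{-k})$-trajectory of (5) for the control $v$, and thus a $\mu_0$-trajectory if $c$ is small.

We can therefore execute $\mathcal S$ by keeping each prescribed $v$ for $N^k$ periods. By induction, the samples $y(j)$ lie on a $\mu_0$-trajectory governed by $\mathcal S$. They remain $O(R)$ and end in $B_{R/4}$. Between samples, $x$ moves by $O(R)$, and the final state satisfies $\|x\|\le R/4+\mu_1\le R/2$. This proves $(\mathrm C_{k+3-\lambda})$. Lemmas 1 and 2 complete the proof. ∎

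### 3.4 Proof of Theorem 1 and Corollary 2

Lemmas 1 and 3 give $p^*\le r-1$. Theorem 2 excludes the interval $(1,2)$ and, under Assumption 2, the interval $(2,3)$.

For an integer $\nu\ge1$, take $f_1=(1,0,0)^\top$ and $f_2=(0,1,x_1^\nu)^\top$. Assumptions 1 and 2 hold with $r=\nu+1$. Lemma 3 gives $(\mathrm C_\nu)$, and Lemma 4 with $w=x_3$ and $\bar{\mathcal A}=\{0\}$ gives $(\mathrm T_\nu)$.

For a noninteger $\nu\in(2,r-1)$, apply Theorem 3 with $k=\lceil\nu\rceil-3$ and $\lambda=\lceil\nu\rceil-\nu$. Here $k+4\le r$. If $\nu<3$, use (6), for which $n=11$. If $\nu>3$, use (7) with $m=12$ and $n=22$. If $\nu>65$, we may instead take $m=2$ and $n=12$. This proves Theorem 1.

For Corollary 2, evaluate a minor of a matrix of brackets at a rational point. The result is a polynomial in $\lambda$ with rational coefficients. It vanishes at a transcendental number only if it vanishes identically. So the ranks agree, whereas $p^*=k+3-\lambda$. ∎

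## 4 Examples

### 4.1 Underwater vehicle and front-wheel drive car

The underwater vehicle in [7, Section 4.1] has four inputs, six states, and $r=2$. Thus $V_f=\mathbb R^6$, and the exact order is 1 by Corollary 1.

The car in [7, Section 4.2] has $r=3$ and

$$f_1=(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \sin x_4,\ 0)^\top,\qquad f_2=(0,0,0,1)^\top.$$

Here $\mathcal A_f=\{0\}$ and $V_f=\{x_2=0\}$, so the exact order is 2. For local asymptotic stabilization of the car by bounded sampled feedback, the cubic bound on the drift can be replaced by a quadratic one, and by no lower power. Against arbitrary drifts bounded by $M$, the least amplitude ensuring (3) has order $M\rho^{-2}$.

### 4.2 A third-degree system with a parameter

In $\mathbb R^3$, let

$$f_1=(1,0,0)^\top,\quad f_2=(0,x_1^2,0)^\top,\quad f_3=(0,0,x_1^2)^\top,\quad f_4=(0,x_2,\alpha x_3)^\top.$$

For every $\alpha$, the degree of nonholonomy at the origin is three. The space $V_f$ is the $x_1$-axis, and $G_f$ consists of the matrices $\operatorname{diag}(1,e^t,e^{\alpha t})$. By Corollary 1, the exact order is 1 for $\alpha>0$ and 2 for $\alpha\le0$.

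### 4.3 Integer coefficients and an irrational order

Take (6) with $\lambda=1/\sqrt2$, and multiply $X_1$ by $\sqrt2$. Substitute $a_\pm=a_1\pm\sqrt2\,a_2$, and make the same substitution for $(\eta_1,\eta_2)$. The $a$-part of the saddle becomes

$$\dot a_1=2a_2,\qquad \dot a_2=a_1,$$

its $b$-part has eigenvalues $\pm1$, and $a_+a_-=a_1^2-2a_2^2$. After the vectors $e_l$ are replaced by the new coordinate basis, all fields are polynomials of degree at most three with integer coefficients.

Invertible linear changes of state and input preserve $(\mathrm T_\nu)$. They also preserve $(\mathrm C_\nu)$, since iteration replaces the factor $1/2$ by any fixed positive factor. This system therefore has exact order $3-1/\sqrt2$.

## 5 Conclusions

We have determined all critical orders of an unknown time-varying drift for local asymptotic stabilization by bounded sampled feedback. Under the third-degree rank condition of [7], the threshold is 1 or 2, and the first-order Taylor polynomials of the fields decide which. A continuum of thresholds first appears at degree four, or at degree five for independent inputs. In the polynomial examples, the same exponent gives the least amplitude for practical stabilization with linear overshoot.

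We have not minimized the dimensions of these examples. We also do not determine the corresponding sets for continuous feedback or for exponential convergence, to which only our lower bounds carry over.
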